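# How Many Ways to Disagree?

Claude

*Autonomous unpublished manuscript*

## Deciding the Small Model Property in Guarded Standpoint Logic

**Abstract.** Standpoint logic represents conflicting perspectives by sets of precisifications. When a bound on their number is known, standpoints can be compiled away by copying predicates. Such a bound exists for sentential formulas, but it can fail once modalities are applied to formulas with free variables.

We show that the existence of a bound can be *decided*. We consider the guarded negation fragment, without equality or constants, extended by guarded standpoint modalities with any number of free variables and by certain monadic second-order constraints. Given an ontology and a data signature, our algorithm determines which of three cases holds: a fixed number of precisifications suffices for all consistent databases; the number needed is unbounded but at most linear in the data; or some database needs infinitely many. In the first case it computes the optimal number. The proof combines a population game with the Graham–Rothschild theorem. If diamonds with two free variables may be unguarded, the existence of a fixed bound becomes undecidable.

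## 1 Introduction

First-order standpoint logic (FOSL) was introduced by Gómez Álvarez, Rudolph and Strass [15] to integrate knowledge sources without resolving their disagreements. A model consists of first-order structures over a common domain, called *precisifications*, and a standpoint is a set of these. Their approach to reasoning rests on a translation $\mathrm{Trans}_n$, which makes $n$ copies of each predicate and captures the models with $n$ precisifications. For *sentential* formulas, where modalities apply only to sentences, they show that $n$ can be taken to be the size of the formula.

Alignments between concepts and rigidity of predicates both need free variables under modalities. The number of precisifications then becomes hard to predict, especially if one ontology is to be used with many databases.

**Example 1.** A land use standpoint $\mathsf{LU}$ considers every parcel a candidate for logging, while everyone agrees that adjacent parcels are not both logged:

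- (F1) $\forall x\,(\mathtt{Parcel}(x)\to\Diamond_{\mathsf{LU}}\mathtt{Logged}(x))$
- (F2) $\neg\exists xy\,(\mathtt{Adj}(x,y)\wedge\mathtt{Logged}(x)\wedge\mathtt{Logged}(y))$

No fixed number of precisifications serves all databases of parcels. Four suffice, however, once we add a cadastral standpoint that conceives of a four-coloured map:

- (F3) $\Diamond_{\mathsf{CAD}}\big[\forall x\bigvee_{i\le4}\mathtt C_i(x)\wedge\bigwedge_{i\le4}\neg\exists xy\,(\mathtt{Adj}(x,y)\wedge\mathtt C_i(x)\wedge\mathtt C_i(y))\big]$

Suppose instead that rivers always continue, and that logging protects everything downstream:

- (F4) $\forall x\,\big(\mathtt{River}(x)\to\exists y\,(\mathtt{Down}(x,y)\wedge\Box_*[\mathtt{Down}(x,y)\wedge\mathtt{River}(y)\wedge\mathtt{Parcel}(y)])\big)$
- (F5) $\forall xy\,\big(\mathtt{Down}(x,y)\wedge(\mathtt{Logged}(x)\vee\mathtt{Buffer}(x))\to\mathtt{Buffer}(y)\wedge\neg\mathtt{Logged}(y)\big)$

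Then a single $\mathtt{River}$ fact forces infinitely many precisifications.

The authors of [15] exhibit a sentence that needs infinitely many precisifications, and they propose to look for syntactic conditions that guarantee small models beyond the sentential fragment. Example 1 shows why this is delicate. Axiom (F3) does not mention $\mathtt{Logged}$, yet it changes how many interpretations of $\mathtt{Logged}$ are needed.

We give an exact test for an expressive guarded language. After stating the result (Section 2), we translate ontologies into constraint problems over multi-dimensional arrays. A game accounts for the precisifications required by anonymous elements (Section 3). We then use Ramsey theory to show that, if boundedly many precisifications suffice for the data, they can be chosen from a finite list of uniform recipes (Section 4). Finally, we revisit the example and show that the guards on modalities cannot be dropped (Section 5).

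## 2 Guarded Standpoint Logic

### 2.1 Syntax and Semantics

We use the semantics of [15]. A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a nonempty domain $\Delta$ and a nonempty set $\Pi$ of precisifications. The map $\sigma$ assigns a subset of $\Pi$ to each standpoint symbol, and $\gamma$ assigns a first-order structure over $\Delta$ to each precisification. Standpoint expressions $\mathsf e$ are built from standpoint symbols and $*$ by $\cup,\cap,\setminus$, with $\sigma(*)=\Pi$. The operators $\Box_{\mathsf e}$ and $\Diamond_{\mathsf e}$ quantify over $\sigma(\mathsf e)$, and we usually omit the subscript $*$. We write $[n]=\{1,\dots,n\}$.

**Definition 1.** *Guarded formulas* are given by
$$\phi::=\alpha\mid\phi\wedge\phi\mid\phi\vee\phi\mid\exists x\,\phi\mid\alpha\wedge\neg\phi\mid\alpha\wedge\Diamond_{\mathsf e}\phi\mid\alpha\wedge\Box_{\mathsf e}\phi,$$
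where $\alpha$ is an atom without equality or constants. In the last three cases, the *guard* $\alpha$ must contain all free variables of $\phi$. It may be omitted if $\phi$ has at most one.

A *monadic constraint* is a second-order sentence built from literals $\neg P(\bar x)$, $X(x)$ and $\neg X(x)$ using $\wedge$, $\vee$, $\forall x$ and $\exists X$. Here $P$ is a predicate and $X$ is a set variable.

A *guarded ontology* $\mathcal O$ is a finite set of guarded sentences and monadic constraints. A *model* of $\mathcal O$ satisfies all of them at every precisification.

Guarded formulas extend the guarded negation fragment GNFO [5] without equality and constants. They cover its sentential and monodic standpoint versions, and they express rigidity axioms $\forall\bar x\,(P(\bar x)\to\Box P(\bar x))$ of every arity. Each of (F1)–(F5) is equivalent to a guarded sentence.

Monadic constraints can forbid matches of conjunctive queries and of conjunctive regular path queries. If $\mathcal A$ maps homomorphically to $\mathcal B$ and $\mathcal B$ satisfies a monadic constraint, then so does $\mathcal A$, by taking preimages of the quantified sets.

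### 2.2 Small Model Properties

For a finite set $\Sigma$ of predicates, a *$\Sigma$-database* $D$ is a finite set of facts $P(\bar a)$, where $P\in\Sigma$ and $\bar a$ is a tuple of constants. Constants are rigid, and facts must hold at every precisification. Standpoint-relative data can be supplied through axioms such as $\forall\bar x\,(P'(\bar x)\to\Diamond_{\mathsf s}P(\bar x))$.

Given $\mathcal O$, we call $D$ *consistent* if $\mathcal O$ and $D$ have a common model. In that case, $\mu(D)\in\mathbb N\cup\{\infty\}$ is the least number of precisifications of such a model. Since precisifications can be duplicated, every finite number above $\mu(D)$ is attained too.

**Theorem 1.** *For a guarded ontology $\mathcal O$ and a finite signature $\Sigma$, exactly one of the following holds, and it is decidable which.*

- **(A)** *There is $n\in\mathbb N$ with $\mu(D)\le n$ for all consistent $\Sigma$-databases $D$.*
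- **(B)** *There is no such $n$, but there is $c\in\mathbb N$ with $\mu(D)\le c\,(|D|+1)$ for all consistent $\Sigma$-databases $D$.*
- **(C)** *Some consistent $\Sigma$-database $D$ has $\mu(D)=\infty$.*

*The least $n$ in case (A), and a suitable $c$ in case (B), are computable. Moreover, given $D$, one can decide its consistency and compute $\mu(D)$.*

By [15, Theorem 2], a FOSL formula has a model with $n$ precisifications iff its translation $\mathrm{Trans}_n$ is satisfiable. This gives the following consequences.

**Corollary 1.** *For a guarded sentence $\phi$ and a finite signature $\Sigma$, it is decidable whether there is one $n$ such that $\mathrm{Trans}_n(\phi\wedge D)$ and $\phi\wedge D$ are equisatisfiable for all $\Sigma$-databases $D$. Satisfiability and finite satisfiability of guarded sentences are decidable as well.*

*Proof.* The first property is case (A). Satisfiability is consistency of the empty database.

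A model with finite domain has only finitely many precisifications that differ on the symbols of $\phi$, so it gives $\mu(\emptyset)<\infty$. Conversely, if $\mu(\emptyset)=n<\infty$, then $\mathrm{Trans}_n(\phi)$ is satisfiable. The translation keeps the guards of negations, so this sentence is equivalent to one in GNFO. It therefore has a finite model [5], which yields a finite model of $\phi$. ∎

### 2.3 Normal Form

An ontology is *normal* if it consists of one monadic constraint $\chi$ and universally quantified rules of the forms
$$P(\bar x)\to\exists y\,(\beta_1\vee\dots\vee\beta_l),\qquad P(\bar x)\to\Box\beta,\qquad P(\bar x)\to\Diamond\beta .$$
The variables $\bar x$ are pairwise distinct, the $\beta_i$ are atoms over $\bar x,y$, and $\beta$ is an atom over $\bar x$. The quantifier $\exists y$ may be vacuous. We also require the rule $\mathtt{Start}\to\exists y\,\mathtt{Dom}(y)$, where $\mathtt{Start}$ is nullary.

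**Lemma 1.** *From $\mathcal O$ and $\Sigma$ one can compute a normal ontology $\mathcal O'$ such that, for every $\Sigma$-database $D$ and nonempty set $\Pi$, the following are equivalent: $\mathcal O$ and $D$ have a model with precisifications $\Pi$; and $\mathcal O'$ and $D\cup\{\mathtt{Start}\}$ have one.*

The proof is in Appendix A. In Sections 3 and 4, we assume that $\mathcal O$ is normal and that **every database contains $\mathtt{Start}$**. We let $\tau$ be the finite set of all predicates involved and $k^*$ their maximal arity.

## 3 Translation to Array Schemes

### 3.1 Arrays and Schemes

An *array* of depth $d$ over a finite alphabet $\Omega$ is a map $u:I^d\to\Omega$, where $I$ is a nonempty index set. An array of depth $0$ is a letter. For $d>0$, the *row* $u[i]$ is the array $v\mapsto u(i,v)$ of depth $d-1$. The *type* of $u$ is
$$\mathrm{tp}(u)=u\quad(d=0),\qquad\qquad\mathrm{tp}(u)=\{\mathrm{tp}(u[i])\mid i\in I\}\quad(d>0).$$
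Thus the types of depth $d+1$ are the nonempty sets of types of depth $d$. There are finitely many types of each depth, and each is realised with a finite index set.

We view a tuple of arrays with a common index set as one array over the product alphabet. Its type determines, by *projection*, the type of any tuple formed from its components.

An array with index set $\mathbb N$ is *rich* if it has depth $0$, or if all its rows are rich and each member of its type is the type of infinitely many rows.

**Lemma 2.** *Every type is realised by a rich array. Tuples formed from components of a rich tuple are rich. If $\bar u$ is rich and a type $t$ with one more component projects to $\mathrm{tp}(\bar u)$, then some rich tuple $(\bar u,u')$ has type $t$.*

*Proof.* The first two claims are immediate by induction on the depth, as is the third at depth $0$. For its inductive step, take $s\in\mathrm{tp}(\bar u)$. Partition the rows of type $s$ into infinite classes, one for each $t'\in t$ that projects to $s$. Extend each row to the type $t'$ of its class by induction. ∎

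**Definition 2.** A *scheme* $\mathcal G$ consists of a finite alphabet $\Gamma$, a depth $d$ and, for each $k$-ary predicate $P$, a set $\mathcal G_P$ of types of $(k+1)$-tuples of depth-$d$ arrays over $\Gamma$.

A *solution* for a structure or database consists of a *global* array $u_0$ and an array $u_a$ for each element $a$, with a common index set, such that
$$\mathrm{tp}(u_0,u_{a_1},\dots,u_{a_k})\in\mathcal G_P\quad\text{for every fact }P(a_1,\dots,a_k).$$
For a database and $d>0$, the *breadth* of a solution is the cardinality of the type of the tuple of all its arrays.

### 3.2 Encoding a Single Precisification

We first turn the constraint $\chi$ into conditions on single facts, using one array dimension for each universal quantifier.

**Lemma 3.** *One can compute a scheme $\mathcal C$ such that a $\tau$-structure, finite or infinite, with at least one fact of positive arity satisfies $\chi$ iff it has a $\mathcal C$-solution.*

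*Proof.* Write $\chi$ as $\forall x_1\exists X_1\cdots\forall x_d\exists X_d\,\nu$, where $\nu$ is a positive Boolean combination of literals. A letter consists of a set of these literals, a set of *flags* from $[d]$, and a set of *marks* from $[d]$.

Let $\mathcal C_P$ contain the types of the tuples $(u_0,\dots,u_k)$ that satisfy the following for all $v\in I^d$, $l\in[k]$ and $i,j\in[d]$.

1. Setting the literals in $u_0(v)$ to true makes $\nu$ true.
2. Each $w\in I^{j-1}$ extends to some $w'\in I^j$ such that $u_l$ carries flag $j$ at all indices extending $w'$.
3. Whether $u_l(v)$ carries mark $j$ depends only on the first $j$ entries of $v$.
4. Suppose $u_l(v)$ carries flag $i$. It carries mark $j$ if $X_j(x_i)$ is in $u_0(v)$, and it lacks mark $j$ if $\neg X_j(x_i)$ is in $u_0(v)$.
5. If $\neg P(x_{i_1},\dots,x_{i_k})$ is in $u_0(v)$, then $u_p(v)$ lacks flag $i_p$ for some $p\in[k]$.

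Each condition only quantifies over successive rows. Hence it depends only on the type, and it can be tested on a finite representative.

Suppose the structure satisfies $\chi$, with Skolem sets $X_j(a_1,\dots,a_j)$. Let $I$ be its domain. For $v=(a_1,\dots,a_d)$, let $u_0(v)$ contain the true literals. Give $u_a(v)$ flag $j$ iff $a=a_j$, and mark $j$ iff $a\in X_j(a_1,\dots,a_j)$. This is a solution.

Conversely, take a solution. Elements that occur in no fact may be given the array of an element that does, so conditions 2–4 hold for all elements. We describe a winning strategy for the verifier of $\chi$. When $a_j$ is chosen for $x_j$, she extends her current index sequence by one entry, using condition 2 for $u_{a_j}$. She lets $X_j$ be the set of elements marked $j$ at the indices extending this sequence, which is well defined by condition 3.

At the final index $v$, each $u_{a_j}(v)$ carries flag $j$. By conditions 4 and 5, all literals in $u_0(v)$ are true. By condition 1, so is $\nu$. ∎

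### 3.3 Coping with Anonymous Elements

Fix $\mathcal C$, with alphabet $\Gamma$ and depth $d$. Let $T_k$ be the set of types of $(k+1)$-tuples of depth $d$, and let $z=\max_{k\le k^*+1}|T_k|$. When the components $1,\dots,k$ are named by variables, $t{\restriction}\beta$ denotes the projection of $t$ to the global component and the arguments of the atom $\beta$.

A *$\Pi$-position* is a triple $(P,\theta,\pi)$, where $P$ is $k$-ary, $\theta:\Pi\to T_k$ and $\pi\in\Pi$. It describes a fact that holds at $\pi$, together with the type of its arguments at every precisification. For an atom $\beta$ with predicate $Q$, we write $(\beta,\theta,\pi)$ for $(Q,\ \pi'\mapsto\theta(\pi'){\restriction}\beta,\ \pi)$.

**Definition 3.** A set $\mathcal S$ of $\Pi$-positions is *closed* if every $(P,\theta,\pi)\in\mathcal S$ satisfies $\theta(\pi)\in\mathcal C_P$ and the following condition for each rule with body $P(\bar x)$.

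- For a head $\exists y\bigvee_i\beta_i$: there are $i$ and $\theta':\Pi\to T_{k+1}$, projecting pointwise to $\theta$, with $(\beta_i,\theta',\pi)\in\mathcal S$.
- For a head $\Box\beta$: $(\beta,\theta,\pi')\in\mathcal S$ for all $\pi'\in\Pi$.
- For a head $\Diamond\beta$: $(\beta,\theta,\pi')\in\mathcal S$ for some $\pi'\in\Pi$.

A map $\theta$ is *$P$-good* if some closed set contains $(P,\theta,\pi)$ for all $\pi\in\Pi$.

Unions of closed sets are closed, so there is a largest one. It is computable when $\Pi$ is finite. Moreover, if $\theta$ is $P$-good and $g:\Pi'\to\Pi$ is onto, then $\theta\circ g$ is $P$-good. Indeed, if $\mathcal S$ is closed, then so is $\{(Q,\eta\circ g,\pi')\mid(Q,\eta,g(\pi'))\in\mathcal S\}$.

**Lemma 4.** *$\mathcal O$ and $D$ have a model with precisifications $\Pi$ iff one can choose, for each $\pi\in\Pi$, a tuple of depth-$d$ arrays $u^\pi_0$ and $u^\pi_a$, for the constants $a$ of $D$, such that $\pi\mapsto\mathrm{tp}(u^\pi_0,u^\pi_{\bar a})$ is $P$-good for every $P(\bar a)\in D$.*

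*Proof.* Given a model, choose a $\mathcal C$-solution for each precisification. Lemma 3 applies because of the rule for $\mathtt{Start}$. For a tuple $\bar b$ of elements, put $\theta_{\bar b}(\pi)=\mathrm{tp}(u_0^\pi,u^\pi_{\bar b})$. The positions $(P,\theta_{\bar b},\pi)$ such that $P(\bar b)$ holds at $\pi$ form a closed set, as required.

Conversely, by Lemma 2 we may assume that the chosen tuple is rich for every $\pi$. Let $\Delta$ consist of all families $b=(b^\pi)_{\pi\in\Pi}$ of depth-$d$ arrays with index set $\mathbb N$. Interpret the constant $a$ by $(u_a^\pi)_\pi$, and put $\theta_{\bar b}(\pi)=\mathrm{tp}(u_0^\pi,\bar b^\pi)$. Declare $P(\bar b)$ true at $\pi$ iff

- $(u_0^{\pi'},\bar b^{\pi'})$ is rich for every $\pi'$, and
- $(P,\theta_{\bar b},\pi)$ lies in the largest closed set.

The facts of $D$ hold everywhere. The rules hold by closedness and Lemma 2, which supplies an existential witness one precisification at a time. Finally, $u_0^\pi$ and the arrays $b^\pi$ form a $\mathcal C$-solution for the structure at $\pi$. So $\chi$ holds there by Lemma 3. ∎

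We now forget how often each type occurs. Define
$$\mathcal G^\infty_P=\{\theta(\Pi)\mid\theta\text{ is }P\text{-good}\},\qquad\mathcal G^{\rm fin}_P=\{\theta(\Pi)\mid\theta\text{ is }P\text{-good and }\Pi\text{ is finite}\}.$$
A nonempty subset of $T_k$ is a type of depth $d+1$, so these are schemes of depth $d+1$. To compute them, we adapt the capacity argument of Bertrand et al. [7, Section 3].

**Lemma 5.** *The schemes $\mathcal G^\infty$ and $\mathcal G^{\rm fin}$ are computable. Each member of $\mathcal G_P^\infty$ is the range of a $P$-good map on $\mathbb N$. One can compute $K$ such that each member of $\mathcal G^{\rm fin}_P$ is the range of a $P$-good map on at most $K$ elements.*

*Proof.* Two players, Builder and Spoiler, move between states $(P,S,t)$ with $t\in S\subseteq T_k$, where $k$ is the arity of $P$. Builder loses if $t\notin\mathcal C_P$. Otherwise Spoiler chooses a rule with body $P(\bar x)$, and he loses if there is none.

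- For an existential rule, Builder chooses a disjunct $\beta$, a set $S'\subseteq T_{k+1}$ projecting onto $S$, and a type $t'\in S'$ projecting to $t$.
- For a head $\Box\beta$ or $\Diamond\beta$, we set $S'=S$. Spoiler chooses $t'\in S$ in the first case, and Builder does so in the second.

The next state is $(Q,S'{\restriction}\beta,t'{\restriction}\beta)$, where $Q$ is the predicate of $\beta$. The *graph* of the move is $H=\{(s{\restriction}P(\bar x),\,s{\restriction}\beta)\mid s\in S'\}$.

A play thus yields a sequence $S_0,H_1,S_1,H_2,\dots$. An *accumulator* is a sequence of sets $Y_j\subseteq S_j$ such that every $H_j$-edge from $Y_{j-1}$ ends in $Y_j$. Step $j$ is an *entry* if some $H_j$-edge leads from outside $Y_{j-1}$ into $Y_j$.

In the *safety game*, Builder wins all infinite plays. In the *capacity game*, she wins an infinite play iff each of its accumulators has finitely many entries. The latter condition is $\omega$-regular, since a Büchi automaton can guess an accumulator that violates it. By the Büchi–Landweber theorem [12], the winning regions of both games are computable, together with finite-memory winning strategies.

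We claim that $S\in\mathcal G_P^\infty$ iff Builder wins the safety game from $(P,S,t)$ for all $t\in S$, and likewise for $\mathcal G_P^{\rm fin}$ and the capacity game.

*From good maps to strategies.* Builder maintains a position $(Q,\theta_j,\pi)$ in a closed set such that the current state is $(Q,\theta_j(\Pi),\theta_j(\pi))$. Closedness lets her continue. The edges of $H_j$ are exactly the pairs $(\theta_{j-1}(\pi'),\theta_j(\pi'))$. For any accumulator, the sets $\theta_j^{-1}(Y_j)$ therefore increase, and they do so strictly at each entry. If $\Pi$ is finite, there are finitely many entries.

*From safety strategies to good maps.* Start with a map $\theta_0:\mathbb N\to S$ whose fibres are all infinite, and follow the strategy. At an existential move, split each fibre into infinite parts, one for each member of $S'$ that projects to its type. Place the current precisification in the part for $t'$. At a modal move, pass to any precisification of type $t'$. The positions that arise in this way, over all starting precisifications and all choices, form a closed set.

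*From capacity strategies to good maps.* Fix a finite-memory winning strategy. Let $b$ be the number of triples consisting of a state $(Q,S,t)$, a memory value and a subset of $S$.

In a finite play following this strategy, an accumulator has at most $b$ entries. Otherwise two entries would end in the same triple. Spoiler could then repeat the segment between them forever, producing infinitely many entries.

Now repeat the previous construction with $(2z)^{b+1}$ elements in each initial fibre, splitting fibres as evenly as possible. As long as a fibre has at least $z$ elements, each of its parts receives at least a fraction $1/(2z)$ of it. We show that fibres never become smaller than this.

Suppose $j$ steps have been carried out, and fix $s\in S_j$. Let $U_i\subseteq S_i$ consist of the types from which $s$ is reachable along $H_{i+1},\dots,H_j$. These sets are nonempty, $U_j=\{s\}$, and their complements form an accumulator. Put $n_i=|\theta_i^{-1}(U_i)|$.

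- If step $i$ is not an entry, all edges from $U_{i-1}$ end in $U_i$, so $n_i\ge n_{i-1}$.
- If it is an entry, each member of $U_{i-1}$ still has an edge into $U_i$, so $n_i\ge n_{i-1}/(2z)$.

Hence $n_j\ge(2z)^{b+1}/(2z)^b=2z$, and the construction can continue. This proves the claim, with $K=z(2z)^{b+1}$. ∎

Let $\mathrm{br}(D)$ be the least breadth of a $\mathcal G^{\rm fin}$-solution for $D$, or $\infty$ if there is none.

**Theorem 2.** *For every database $D$:*

1. *$D$ is consistent iff it has a $\mathcal G^\infty$-solution.*
2. *If $D$ is consistent, then $\mathrm{br}(D)\le\mu(D)\le K\cdot\mathrm{br}(D)$.*
3. *If $\mathrm{br}(D)$ is finite, then $\mathrm{br}(D)\le z|D|$.*

*Proof.* Given a model, take the tuples from Lemma 4, and let $Z$ be the set of their types. Any tuple of depth $d+1$ and type $Z$ is a $\mathcal G^\infty$-solution. If $\Pi$ is finite, it is a $\mathcal G^{\rm fin}$-solution of breadth at most $|\Pi|$.

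Conversely, let $Z$ be the type of a solution. Put $\Pi=Z\times J$, where $J=\mathbb N$ for $\mathcal G^\infty$ and $J=[K]$ for $\mathcal G^{\rm fin}$. Assign a tuple of type $s$ to each $(s,j)\in\Pi$. For a fact $P(\bar a)$, the induced map $\eta:\Pi\to T_k$ has its range in the scheme, and each nonempty fibre has at least $|J|$ elements. By Lemma 5, $\eta=\theta\circ g$ for a $P$-good map $\theta$ and a surjection $g$. So $\eta$ is $P$-good, and Lemma 4 gives a model. This proves 1 and 2.

For 3, consider each fact and each member of the projection of $Z$ to that fact, and retain one $s\in Z$ that projects to this member. The retained set has the same projections to facts as $Z$, and it has at most $z|D|$ members. ∎

## 4 Deciding the Small Model Property

It remains to reason about all databases at once.

### 4.1 A Ramsey Lemma for Arrays

The *profile* of an array with index set $[m]$ is an ordered version of its type. At depth $0$, we set $\mathrm{pr}(u)=u$. At positive depth, $\mathrm{pr}(u)$ is the sequence $\mathrm{pr}(u[1]),\dots,\mathrm{pr}(u[m])$ with all but the first occurrence of each entry deleted. The following facts hold by induction on the depth.

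- For a given alphabet and depth, there are finitely many profiles.
- All of them are realised with index set $[m]$ once $m$ exceeds a computable bound, since one can pad by repeating the last row.
- The profile of a tuple determines its type, which of its components are equal, and the profile of any tuple formed from its components.

A *folding* $F:[M]^d\to[m]^d$ is the trivial map if $d=0$. Otherwise it has the form $F(i,v)=(f(i),F_i(v))$, where $f:[M]\to[m]$ is onto and each $F_i$ is a folding. Foldings compose, and $\mathrm{tp}(u\circ F)=\mathrm{tp}(u)$.

A surjection $f:[L]\to[m]$ is *rigid* if $\min f^{-1}(1)<\dots<\min f^{-1}(m)$. We use the Graham–Rothschild theorem [16] in the following form.

> For all $j\le m$ and $r$, there is $L$ such that, for every $r$-colouring of the rigid surjections $[L]\to[j]$, some rigid $f:[L]\to[m]$ gives $g\circ f$ the same colour for all rigid $g:[m]\to[j]$.

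By iteration, one obtains $L$ and $f$ that work for all $j\le m$ simultaneously. Every word $w:[m]\to\Omega$ factors as $\iota\circ g$, where $\iota=\mathrm{pr}(w)$ is injective and $g$ is rigid. Given a colouring of the words of length $L$, colour each rigid $g':[L]\to[j]$ by the list of the colours of all words $\iota\circ g'$. The theorem then yields the case $d=1$ of the next lemma.

**Lemma 6.** *For all $\Omega,d,m,r$ there is $M$ such that, for every $r$-colouring of the arrays $[M]^d\to\Omega$, there is a folding $F:[M]^d\to[m]^d$ for which the colour of $u\circ F$ depends only on $\mathrm{pr}(u)$.*

*Proof.* The case $d=0$ is trivial, so let $d>1$. Let $\Omega'$ be the set of profiles of arrays $[m]^{d-1}\to\Omega$. Take $L$ from the case $d=1$ for $\Omega',m,r$.

Choose $M_1,\dots,M_L$ successively by the induction hypothesis, using $r^{N_i}$ colours for $M_i$. Here $N_i$ is the number of tuples
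$$(v_1,\dots,v_{i-1},u_{i+1},\dots,u_L)$$
of depth-$(d-1)$ arrays in which $v_j$ has index set $[M_j]$ and $u_j$ has index set $[m]$. Let $M=\max(L,M_1,\dots,M_L)$. Fix a surjection $s:[M]\to[L]$ and foldings $E_i:[M]^{d-1}\to[M_i]^{d-1}$.

Given a colouring, let $c(v_1,\dots,v_L)$ be the colour of the array whose $p$-th row is $v_{s(p)}\circ E_{s(p)}$. We choose foldings $F_i:[M_i]^{d-1}\to[m]^{d-1}$ in the order $i=L,\dots,1$. To obtain $F_i$, apply the induction hypothesis to the colouring that assigns to $v_i$ the function
$$(v_1,\dots,v_{i-1},u_{i+1},\dots,u_L)\ \mapsto\ c(v_1,\dots,v_i,\,u_{i+1}\circ F_{i+1},\dots,u_L\circ F_L).$$
Then $c(u_1\circ F_1,\dots,u_L\circ F_L)$ is unchanged when any one $u_i$ is replaced by an array with the same profile. It therefore defines a colouring of the words $\mathrm{pr}(u_1)\cdots\mathrm{pr}(u_L)$ over $\Omega'$.

Let $f:[L]\to[m]$ be given by the case $d=1$ for this colouring, and put
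$$F(p,v)=\big(f(s(p)),\,F_{s(p)}(E_{s(p)}(v))\big).$$
If $w$ is the word of row profiles of $u$, then $u\circ F$ has the colour of $w\circ f$. This depends only on $\mathrm{pr}(w)=\mathrm{pr}(u)$. ∎

### 4.2 Deciding Bounded Breadth

**Theorem 3.** *Given schemes $\mathcal G$ and $\mathcal H$ over the same finite signature, with $\mathcal H$ of positive depth, it is decidable*

1. *whether there is $n$ such that every database with a $\mathcal G$-solution has an $\mathcal H$-solution of breadth at most $n$;*
2. *whether every database with a $\mathcal G$-solution has an $\mathcal H$-solution.*

*Proof.* Part 2 reduces to part 1. Replace each $t\in\mathcal H_P$ by $\{t\}$. This preserves solvability and makes breadth $1$ sufficient.

For part 1, let $\mathcal G$ have alphabet $\Gamma$ and depth $d$, and let $\mathcal H$ have depth $e+1$. Let $\mathcal Z$ be the finite set of types of depth at most $e$, of tuples of length at most $k^*+1$, over the alphabet of $\mathcal H$.

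*Step 1: a local description of solutions.* For a database $D$, put $I=D\times\mathcal Z$. A *certificate* $\kappa$ assigns to each $w\in I^j$ with $0\le j\le e$, and each $k$-ary fact $f\in D$, a type $\kappa(w,f)$ of $(k+1)$-tuples of depth $e-j$. We require:

- (C1) If $j<e$, then $\kappa(wi,f)\in\kappa(w,f)$ for all $i\in I$.
- (C2) If $j<e$ and $t\in\kappa(w,f)$, then $\kappa(w(f,t),f)=t$.
- (C3) If $j=e$, then for all facts $f,f'$, possibly equal, the letter tuples $\kappa(w,f)$ and $\kappa(w,f')$ agree in the global component and at any two places that hold the same constant.

The *root* of $\kappa$ is the map $f\mapsto\kappa(\varepsilon,f)$. Roots are exactly the maps $P(\bar a)\mapsto\mathrm{tp}(u_0,u_{\bar a})$ given by arrays of depth $e$.

Indeed, by (C3) a certificate defines arrays with index set $I$. By (C1), (C2) and downward induction, their subarrays at $w$ have the types $\kappa(w,f)$. Conversely, given arrays, associate a subarray with each $w$ inductively, and let $\kappa$ record its types. For $w(f,t)$, choose a row of the subarray at $w$ in which $f$ has type $t$, or any row if there is none.

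A *witness* for $D$ is a nonempty list $\kappa_1,\dots,\kappa_n$ of certificates such that
$$\{\kappa_1(\varepsilon,f),\dots,\kappa_n(\varepsilon,f)\}\in\mathcal H_P\quad\text{for every fact }f=P(\bar a).$$
By the above, $D$ has an $\mathcal H$-solution of breadth at most $n$ iff it has a witness of length $n$. Witnesses pull back along homomorphisms, by replacing each fact in the arguments of $\kappa$ with its image.

*Step 2: universal databases.* Let $u_0:[m]^d\to\Gamma$ satisfy $\mathrm{tp}(u_0)\in\mathcal G_{\mathtt{Start}}$. The database $U_m(u_0)$ uses the arrays $[m]^d\to\Gamma$ as constants. It contains $P(\bar u)$ iff $\mathrm{tp}(u_0,\bar u)\in\mathcal G_P$. Each such database has a $\mathcal G$-solution. Conversely, each database with a $\mathcal G$-solution maps homomorphically to some $U_m(u_0)$, since types are realised with finite index sets.

*Step 3: recipes.* The *pattern* of a sequence of facts of $U_m(u_0)$ consists of their predicates and the profile of the tuple formed by $u_0$ and all their arguments. A *recipe* $R$ assigns a member of $\mathcal Z$ to each pair consisting of a pattern of $j+1$ facts and a sequence in $\mathcal Z^j$, for $j\le e$. There are finitely many recipes, and they can be listed. On every $U_m(u_0)$, a recipe induces the map
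$$\kappa_R\big((f_1,t_1)\cdots(f_j,t_j),\,f\big)=R\big(\mathrm{pattern}(f_1,\dots,f_j,f),\ t_1\cdots t_j\big).$$
Call a set of recipes *sound* if the induced maps form a witness on every $U_m(u_0)$.

Each requirement on a witness concerns at most $e+2$ facts. For maps induced by recipes, its truth depends only on the pattern of these facts. Compute $m_0$ such that all patterns of at most $e+2$ facts occur with index set $[m_0]$. A set of recipes is then sound iff it induces a witness on each of the finitely many databases $U_{m_0}(u_0)$. Hence the existence of a sound set is decidable.

By Step 2, a sound set of $n$ recipes gives breadth at most $n$ for every database with a $\mathcal G$-solution.

*Step 4: any bound yields a sound set.* Suppose breadth $n$ always suffices. Put $\ell=1+(e+1)k^*$. For a number $M$ to be fixed shortly, choose a witness $\kappa_1,\dots,\kappa_n$ on every $U_M(u_0)$.

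We colour each tuple $(u_0,\dots,u_{\ell-1})$ of arrays $[M]^d\to\Gamma$ by a table. The table has an entry for each $p\le n$, each $j\le e$, each $t_1\cdots t_j\in\mathcal Z^j$ and each sequence of $j+1$ predicates. To find the entry, fill the argument places of these predicates from left to right with $u_1,u_2,\dots$, obtaining $f_1,\dots,f_j,f$. If $U_M(u_0)$ is defined and contains these facts, the entry is $\kappa_p((f_1,t_1)\cdots(f_j,t_j),f)$. Otherwise it is blank.

The number of possible tables does not depend on $M$. We can therefore take $M$ from Lemma 6, for the alphabet $\Gamma^\ell$ and $m=m_0$, and obtain a folding $F$.

Since foldings preserve types, $u\mapsto u\circ F$ is a homomorphism from $U_{m_0}(u_0)$ to $U_M(u_0\circ F)$. Pull back the chosen witnesses along these homomorphisms. Consider two sequences of at most $e+1$ facts with the same pattern, possibly for different global arrays. Padding their tuples to length $\ell$ with copies of the respective global array gives tuples with the same profile. By the choice of $F$, the $p$-th pulled-back certificates take the same values on the two sequences.

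The pulled-back witnesses are thus all induced by the same recipes $R_1,\dots,R_n$. These work on every $U_{m_0}(u_0)$, so they form a sound set. ∎

### 4.3 Proof of Theorem 1

Normalise $\mathcal O$ by Lemma 1. Compute $\mathcal G^\infty$ and $\mathcal G^{\rm fin}$ by Lemma 5, and restrict them to $\Sigma\cup\{\mathtt{Start}\}$.

By Theorem 2, case (C) fails iff every database with a $\mathcal G^\infty$-solution has a $\mathcal G^{\rm fin}$-solution. In that event the linear bound holds with $c=Kz$, where the summand $1$ accounts for $\mathtt{Start}$. So exactly one of the three cases holds. Case (A) holds iff these $\mathcal G^{\rm fin}$-solutions exist and can be chosen with bounded breadth. Theorem 3 decides both conditions.

For the exact numbers, define a scheme $\mathcal G^n$ over $\Gamma^n$, with the depth of $\mathcal C$. A tuple of arrays over $\Gamma^n$ splits into $n$ tuples over $\Gamma$, whose types form a map $\theta:[n]\to T_k$. This map depends only on the type of the tuple. Put that type into $\mathcal G^n_P$ iff $\theta$ is $P$-good, which is decidable because $[n]$ is finite.

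By Lemma 4, $D$ has a model with $n$ precisifications iff it has a $\mathcal G^n$-solution. Here Lemma 2 provides a common index set. In case (A), we apply Theorem 3(2) to $\mathcal G^\infty$ and $\mathcal G^n$ for $n=1,2,\dots$ until it succeeds.

Finally, solvability of a single database is decidable for any scheme, by inspecting the finitely many possible types of a solution. Testing $\mathcal G^\infty$, then $\mathcal G^{\rm fin}$, and then $\mathcal G^1,\mathcal G^2,\dots$ decides consistency and computes $\mu(D)$. ∎

## 5 Examples and Limits

We return to Example 1. For (F1) and (F2) over $\Sigma=\{\mathtt{Parcel},\mathtt{Adj}\}$, choosing for each parcel a precisification in which it is logged gives a proper colouring of the parcels. Conversely, each colour class can serve as a precisification. Hence $\mu(D)$ is the chromatic number of the parcel graph, when this graph is nonempty, and we are in case (B). Adding (F3) makes every consistent database four-colourable, which gives case (A) with $n=4$.

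With (F1), (F2), (F4) and (F5), the fact $\mathtt{River}(a)$ generates an infinite $\mathtt{Down}$-chain of parcels. A precisification that logs one of them logs no later one, so infinitely many precisifications are needed. Taking one for each parcel gives a model. This is case (C).

The next example shows that Ramsey theory is inherent in the problem.

**Example 2.** Let $k\ge2$, and let $\Sigma$ consist of one $k$-ary predicate $L$. Take the sentences $\forall x\,\Diamond A(x)$ and $\neg\exists\bar x\,(L(\bar x)\wedge\bigwedge_iA(x_i))$, together with the following monadic constraint:

> For each $L$-tuple $\bar x$, the domain has a partition $X_1,\dots,X_k$ with $x_i\in X_i$ for all $i$, such that every $L$-tuple $\bar y$ either lies in one part or has $y_i\in X_i$ for all $i$.

A nonempty database $D$ is consistent iff it maps homomorphically to the hypergraph of combinatorial lines in some cube $[k]^M$. The partitions supply the coordinates, so $M=|D|$ suffices. As before, $\mu(D)$ is the least number of colours that leaves no $L$-tuple of $D$ monochromatic. The statement that this ontology is not in case (A) is therefore exactly the Hales–Jewett theorem [17] for $k$ letters.

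We now show that the guards on modalities are needed.

**Theorem 4.** *Property (A) is undecidable if diamonds with two free variables may occur without a guard. This holds already for two-variable sentences without equality, constants or monadic constraints.*

*Proof.* Take a context-free grammar in Chomsky normal form, with start symbol $S$ and language $L\subseteq\Lambda^+$. Let $\Sigma$ contain the letters of $\Lambda$ as binary predicates, and unary predicates $\mathtt{Src}$ and $\mathtt{Tgt}$. Use further unary predicates for the nonterminals and for a marker $A$, and consider the conjunction of
$$\begin{aligned}
&\forall x\,\Diamond A(x),\\
&\forall xy\,\big(A(x)\wedge a(x,y)\to N(y)\big)&&\text{for each production }N\to a,\\
&\forall xy\,\big(N_1(x)\wedge\Diamond[A(x)\wedge N_2(y)]\to N(y)\big)&&\text{for each production }N\to N_1N_2,\\
&\neg\exists xy\,\big(\mathtt{Src}(x)\wedge A(x)\wedge S(y)\wedge\mathtt{Tgt}(y)\big).
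\end{aligned}$$
Only the diamonds in the third line violate Definition 1.

Suppose $A(x)$ holds at a precisification, and $D$ has a path from $x$ to $y$ whose label is derivable from $N$. By induction on the derivation, $N(y)$ holds at that precisification. So a consistent database has no path from $\mathtt{Src}$ to $\mathtt{Tgt}$ with label in $L$. Conversely, if there is no such path, take one precisification for each constant $x$. In it, let $A=\{x\}$, and let $N$ hold at the ends of the paths from $x$ with labels derivable from $N$. This gives a model. The empty database has a model with one element and one precisification.

We claim that (A) holds iff $L$ is regular, which is undecidable [4].

Suppose a morphism $h$ into a finite monoid recognises $L$, and let $D$ be nonempty and consistent. Let $C(x)$ be the set of values $h(w)$, where $w$ labels a possibly empty path from a $\mathtt{Src}$-constant to $x$. Interpret $\Sigma$ as in $D$, and use one precisification for each subset $C$ of the monoid, with
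$$A=\{x\mid C(x)=C\},\qquad N=\{y\mid C\cdot h(w)\subseteq C(y)\text{ for some }w\text{ derivable from }N\}.$$
The first two lines hold directly. For the third, $C\,h(w_1)\subseteq C(x)$ and $C(x)\,h(w_2)\subseteq C(y)$ imply $C\,h(w_1w_2)\subseteq C(y)$. A violation of the last line would give $1\in C$, and hence $h(w)\in C(y)$ for some $w\in L$ and some $\mathtt{Tgt}$-constant $y$. This contradicts consistency. So (A) holds.

Conversely, suppose $n$ precisifications always suffice. For $w\in\Lambda^+$, let $D_w$ be the path labelled $w$, with $\mathtt{Src}$ at its start and $\mathtt{Tgt}$ at its end. Then $w\notin L$ iff $D_w$ has a model with $n$ precisifications. Our sentence is universal, and the $\Sigma$-predicates occur only negatively. We may thus take the domain to be the constants of $D_w$ and interpret $\Sigma$ exactly as in $D_w$. The existence of such a model is a monadic second-order property of $w$, obtained by quantifying over $n$ copies of the remaining unary predicates. By Büchi's theorem [11], $L$ is regular. ∎

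These sentences also belong to the unrestricted standpoint extensions of the counting two-variable fragment and the triguarded fragment, the other two expressive fragments treated in [15, Section 3].

## 6 Related Work

Research on first-order modal logics has concentrated on satisfiability, mostly in monodic fragments [21, 2]. Gómez Álvarez and Rudolph [14] give a polynomial translation from monodic standpoint $\mathrm C^2$ to plain $\mathrm C^2$. It uses a small set of representative precisifications from which a possibly infinite model is generated, so it does not bound the number of precisifications in a model. Beyond monodicity, Artale, Lutz and Toman [3] decide satisfiability for an S5 extension of $\mathcal{ALCQI}$ with modalised roles. These languages have counting and are incomparable with ours. We know of no earlier procedure that decides whether a non-sentential standpoint ontology has a data-independent small model property.

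The study of ontologies through constraint satisfaction follows Bienvenu et al. [8]. Schemes of depth one are essentially set constraint languages [9]. Monadic constraints form a fragment of closed monadic NP [1], and the flags in Lemma 3 are inspired by the queries of Rudolph and Krötzsch [19].

Accumulators, the capacity condition and the even-splitting argument in Lemma 5 are due to Bertrand et al. [7]. In our game, precisifications take the role of their agents, and Builder additionally chooses the shape of the model.

Using Ramsey theory to replace arbitrary solutions by uniform ones is the method of canonical functions [10]. Recipes resemble the recolourings that decide containment for MMSNP [13] and, in the work of Barsukov, Pinsker and Rydval, for GMSNP [6]. Containment compares two given specifications. Our problem asks whether *some* member of the infinite family $\mathcal G^1,\mathcal G^2,\dots$ is adequate, and it is decidable because the list of recipes does not depend on $n$. Lemma 6 is a simple relative of the dual Ramsey theorem for trees [20], and we do not claim it as a new Ramsey theorem. Other encodings of structures for use with the Graham–Rothschild theorem are surveyed in [18].

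## 7 Conclusions and Future Work

For guarded ontologies without equality or constants, one can decide whether a fixed number of precisifications suffices for all data, and compute the best such number. For guarded sentences, this determines exactly when the translation of [15] can be applied once and then reused with every database. When no fixed number suffices, one can still decide whether linearly many do. Unguarded diamonds with two free variables make the first question undecidable.

Our algorithm is non-elementary, because each universal quantifier of the constraint adds an array dimension. We have not determined the complexity of the problem, and better bounds may well hold without monadic constraints. It also remains to identify useful ontology patterns for which sound recipes can be found cheaply, and to determine how much equality and counting can be admitted.

## A Translation to Normal Form

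We prove Lemma 1. As in [14], replace each standpoint symbol by a fresh nullary predicate and read standpoint expressions as Boolean formulas. Replace $\Diamond_{\mathsf e}\psi$ by $\Diamond(\mathsf e\wedge\psi)$ and $\Box_{\mathsf e}\psi$ by $\Box(\neg\mathsf e\vee\psi)$. This preserves guardedness and the set of precisifications.

Call an occurrence of a subformula *special* if it has the form $\neg\psi$, $\Diamond\psi$ or $\Box\psi$, taken without its guard. For every subformula occurrence $\psi$, introduce atoms $T_\psi$ and $F_\psi$ with fresh predicates, whose arguments are the free variables of $\psi$. Let $\psi^+$ be the existential positive formula obtained from $\psi$ by replacing each maximal special subformula $\xi$ with $T_\xi$. The ontology $\mathcal O'$ has the following rules.

1. *Positive connectives.* We add $T_\alpha\to\alpha$ for atoms $\alpha$, together with
$$T_{\psi\wedge\xi}\to T_\psi,\qquad T_{\psi\wedge\xi}\to T_\xi,\qquad T_{\psi\vee\xi}\to T_\psi\vee T_\xi,\qquad T_{\exists y\psi}\to\exists y\,T_\psi.$$
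2. *Special formulas.* We add
$$\begin{aligned}T_{\neg\psi}&\to F_\psi,&T_{\Diamond\psi}&\to\Diamond T_\psi,&T_{\Box\psi}&\to\Box T_\psi,\\F_{\neg\psi}&\to T_\psi,&F_{\Diamond\psi}&\to\Box F_\psi,&F_{\Box\psi}&\to\Diamond F_\psi.\end{aligned}$$
3. *Totality.* For a special $\xi$ with guard $P(\bar z)$, we add $P(\bar x)\to T_\xi(\bar x')\vee F_\xi(\bar x')$. Here $\bar x$ consists of distinct variables, and $\bar x'$ selects, for each free variable of $\xi$, one position at which it occurs in $\bar z$. An omitted guard is taken to be $\mathtt{Dom}(x)$ if $\xi$ has one free variable, and $\mathtt{Start}$ if it has none.
4. *Domain.* We add $\mathtt{Start}\to\exists y\,\mathtt{Dom}(y)$ and $\mathtt{Dom}(x)\to\Box\mathtt{Dom}(x)$. For every predicate $P$, including those in $\Sigma$, and every argument position $i$, we add $P(\bar x)\to\mathtt{Dom}(x_i)$.
5. *Axioms.* We add $\mathtt{Start}\to T_\phi$ for each guarded sentence $\phi\in\mathcal O$.

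The constraint of $\mathcal O'$ is the conjunction of the constraints of $\mathcal O$ and all sentences $\neg\exists\bar x\,(F_\psi\wedge\psi^+)$. The latter are monadic constraints once negation is pushed inwards.

A model of $\mathcal O$ and $D$ expands to a model of $\mathcal O'$ and $D\cup\{\mathtt{Start}\}$. Make $\mathtt{Start}$ true, interpret $\mathtt{Dom}$ by the whole domain, and interpret $T_\psi$ and $F_\psi$ by the truth and falsity of $\psi$.

Conversely, take a model of $\mathcal O'$ and $D\cup\{\mathtt{Start}\}$. By item 4, $\mathtt{Dom}$ is rigid and nonempty, and it contains every element that occurs in a fact. Restricting the model to $\mathtt{Dom}$ preserves $D$, the rules and the constraint. We show by induction on $\psi$ that, in the restricted model, $T_\psi$ implies $\psi$ and $F_\psi$ implies $\neg\psi$.

Items 1 and 2 settle all cases except $F_\psi$ for non-special $\psi$. Suppose that $F_\psi$ and $\psi$ both hold of some tuple. Whenever a maximal special subformula $\xi$ of $\psi$ holds together with its guard, item 3 gives $T_\xi$ or $F_\xi$, and the induction hypothesis excludes $F_\xi$. Hence $\psi^+$ holds of the tuple, contradicting the constraint.

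By item 5, the restricted model satisfies $\mathcal O$. Neither direction changes the set of precisifications. ∎
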